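# Lower bounds for deconvolution of supersmooth densities: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Density deconvolution; Fejér kernel; minimax lower bounds; ordinary smooth noise; van Trees inequality.

*Abstract:* A supersmooth density is observed through additive noise whose characteristic function is continuously differentiable and decays polynomially. We give a short proof of the minimax lower bounds stated by Butucea, using one prior for both risks. The $\mathbb L_2$ bound needs no further assumption. The pointwise bound is false in this generality. We prove it under a condition that is necessary and sufficient when the characteristic function has no zero, and that holds in particular for symmetric noise.

**Bornes inférieures pour la déconvolution de densités super-régulières : une preuve courte et une correction**

*Résumé :* Une densité super-régulière est observée à travers un bruit additif dont la fonction caractéristique est de classe $C^1$ et à décroissance polynomiale. Une seule loi a priori fournit une preuve courte des bornes inférieures énoncées par Butucea. La borne $\mathbb L_2$ ne demande aucune autre hypothèse. La borne ponctuelle est fausse dans cette généralité. Nous la démontrons sous une condition qui est nécessaire et suffisante lorsque la fonction caractéristique ne s'annule pas, et qui est vérifiée notamment si le bruit est symétrique.

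## 1. INTRODUCTION

Suppose that we observe $Y_i=X_i+\varepsilon_i$, $i=1,\dots,n$, where the $X_i$ have an unknown density $f$, the $\varepsilon_i$ have a known density $f^\varepsilon$, and all these variables are independent. Each $Y_i$ has density $f^Y=f*f^\varepsilon$. Write $\Phi^h(u)=\int e^{-iut}h(t)\,dt$, and call the support of $\Phi^h$ the spectrum of $h$. For $\alpha,L>0$ and $0<r\le2$, the unknown density ranges over

$$\mathcal A=\{f\text{ density}:\|f\|_{\mathcal A}^2\le L\},\qquad \|f\|_{\mathcal A}^2=\frac1{2\pi}\int|\Phi^f(u)|^2e^{2\alpha|u|^r}du.\tag{1}$$

Throughout, the characteristic function $\Phi^\varepsilon$ of the noise is continuously differentiable and, for some $b,B,s,u_0>0$,

$$b(1+u^2)^{-s/2}\le|\Phi^\varepsilon(u)|\le B(1+u^2)^{-s/2},\qquad |u|\ge u_0.\tag{2}$$

We assume neither a moment condition nor a bound on $(\Phi^\varepsilon)'$.

DEFINITION 1. For an estimator $f_n$ and a point $x$, the two risks are

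$$R(f_n,f,x)=E_f|f_n(x)-f(x)|^2,\qquad R(f_n,f,\mathbb L_2)=E_f\|f_n-f\|_2^2.$$

DEFINITION 2. A sequence $\varphi_n$ is the minimax rate over a class if $\varphi_n^{-2}\inf_{f_n}\sup_fR(f_n,f,\cdot)$, with $f$ ranging over the class, stays between two positive constants for large $n$.

The rate and the subclass that concern us are

$$\varphi_n^2=\frac1n\Big(\frac{\log n}{2\alpha}\Big)^{(2s+1)/r},\qquad \mathcal A^\delta=\{f\in\mathcal A:f^Y(x)\ge\delta\}.$$

Put $M^Y=\sup_{f\in\mathcal A}\|f^Y\|_\infty$. The subclass is empty if $\delta>M^Y$, and we allow every $0<\delta<M^Y$.

Deconvolution kernels and their optimal rates go back to Carroll & Hall (1988), Stefanski & Carroll (1990) and Fan (1991). Analytic densities observed without noise were treated by Golubev & Levit (1996) at a point and by Schipper (1996) in $\mathbb L_2$. In the present model, Pensky & Vidakovic (1999) attained the rate $\varphi_n$ in $\mathbb L_2$. Adaptive and multivariate results, with lower bounds, are in Butucea & Comte (2009) and Comte & Lacour (2013).

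The closest work is Butucea (2004). We refer to its manuscript version, whose Theorem 2 asserts the lower bound $c\varphi_n^2$ over $\mathcal A^\delta$ for both risks. (The abstract of the journal version announces only upper bounds in $\mathbb L_2$.) That proof multiplies the density of the observations by a perturbation and then estimates the deconvolved product. Positivity of the hypotheses is argued informally. The $\mathbb L_2$ bound is deduced from pointwise bounds whose hypotheses change with the point, which is not enough. Finally, Lemma 3(1) there treats $\Phi^\varepsilon$ as positive, although (2) controls only its modulus.

The last point affects the statement itself. Let $F(t)=(1-\cos t)/(\pi t^2)$ be the Fejér density. For $j\in\mathbb Z$, the function $e^{ijt}F(t)$ has Fourier transform $\Lambda_j(u)=(1-|u-j|)_+$. Fix an integer $j_0\ge u_0+1$. Define $G_j$, whenever $\Phi^\varepsilon$ has no zero on $[j-1,j+1]$, and $S_m$ by

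$$\Phi^{G_j}=\Lambda_j/\Phi^\varepsilon,\qquad S_m=\sum_{j=j_0}^m|G_j|^2.$$

Since $\Phi^{G_j}$ is Lipschitz with compact support, $G_j$ is continuous, vanishes at infinity and satisfies $(1+|t|)G_j\in\mathbb L_2$. Hence it is integrable, and

$$G_j*f^\varepsilon(t)=e^{ijt}F(t),\qquad \int G_j=0\quad(j\neq0).\tag{3}$$

The pointwise problem is governed by the condition

$$\liminf_{m\to\infty}m^{-2s-1}\|S_m\|_\infty>0.\tag{P}$$

Theorem 2 below gives the $\mathbb L_2$ lower bound under the standing assumptions alone, and the pointwise lower bound under (P). Condition (P) holds if the noise is symmetric, which includes the case $\Phi^\varepsilon>0$, or if $(\Phi^\varepsilon)'(u)=O(|u|^{-s})$. Theorem 3 shows that (P) can fail. It also shows that (P) is necessary whenever $\Phi^\varepsilon$ has no zero, as the deconvolution kernel estimator requires. For such noise we therefore prove Butucea's lower bounds in every case where they are true.

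Both bounds come from one inequality: under a single prior, the Bayes risk at every point $t$ is at least $cS_m(t)/n$. The Fisher information is bounded by orthogonality, and positivity follows from $2\sqrt{ab}\le a+b$. Only one short lemma is needed.

Several ingredients are borrowed. The use of the van Trees inequality (Gill & Levit 1995) follows Golubev & Levit (1996) and Butucea (2004), and the latter also prescribes the perturbation after convolution. Base densities with polynomial tails are used by Fan (1991). Modulated Fejér kernels appear in Meister (2009) as perturbations of $f$ itself, under a bound on $(\Phi^\varepsilon)'$. We avoid such a bound by Wiener's majorization argument for positive definite functions; see Shapiro (1975) and Gorbachev & Tikhonov (2016).

Section 2 recalls the upper bounds. Section 3, which can be read first, proves the lower bounds. Section 4 shows that (P) cannot be removed. The letters $c,C$ denote positive constants that may change from line to line.

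## 2. KERNEL ESTIMATION PROCEDURE

In this section $\Phi^\varepsilon$ has no zero. Let $m=\lceil(\log n/(2\alpha))^{1/r}\rceil$ and

$$\hat f_n(t)=\frac1n\sum_{i=1}^nK(t-Y_i),\qquad K=\sum_{|j|\le m}G_j.\tag{4}$$

The kernel is real, since $G_{-j}=\overline{G_j}$. This is the usual estimator with a trapezoidal cutoff, and the next result is standard.

THEOREM 1. *If $\Phi^\varepsilon$ has no zero, then*

$$\sup_{f\in\mathcal A}R(\hat f_n,f,x)\le\frac{M^Y+o(1)}{\pi b^2(2s+1)}\varphi_n^2,\qquad \sup_{f\in\mathcal A}R(\hat f_n,f,\mathbb L_2)\le\frac{1+o(1)}{\pi b^2(2s+1)}\varphi_n^2.$$

PROOF. By the Cauchy–Schwarz inequality,

$$\beta(k):=\sup_{f\in\mathcal A}\frac1{2\pi}\int_{|u|>k}|\Phi^f|\le\Big(\frac L{2\pi}\int_{|u|>k}e^{-2\alpha|u|^r}du\Big)^{1/2}.\tag{5}$$

In particular $M^Y\le\beta(0)<\infty$. The Fourier transform of $E_f\hat f_n$ is $\Phi^f\sum_{|j|\le m}\Lambda_j$, and the sum lies between the indicators of $[-m,m]$ and $[-m-1,m+1]$. So the squared bias is at most $\beta(m)^2=O(m^{1-r}/n)$ at $x$, and at most $L/n$ in $\mathbb L_2$. Both are $o(\varphi_n^2)$. The variance is at most $M^Y\|K\|_2^2/n$ at $x$, and at most $\|K\|_2^2/n$ in $\mathbb L_2$. Finally,

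$$\|K\|_2^2\le\frac1\pi\int_0^{m+1}|\Phi^\varepsilon|^{-2}\le\frac{(1+o(1))\,m^{2s+1}}{\pi b^2(2s+1)}.\qquad\square$$

## 3. LOWER BOUNDS

THEOREM 2. *Let $\Phi^\varepsilon$ be continuously differentiable and satisfy (2), and let $0<\delta<M^Y$. Then*

$$\liminf_{n\to\infty}\ \inf_{f_n}\ \sup_{f\in\mathcal A^\delta}\varphi_n^{-2}R(f_n,f,\mathbb L_2)\ge c>0.$$

*If (P) holds, the same is true of the pointwise risk $R(f_n,f,x)$.*

PROOF. Take $m=\lfloor(\log n/(4\alpha))^{1/r}\rfloor-1$, so that for large $n$

$$e^{2\alpha(m+1)^r}\le\sqrt n,\qquad m^{2s+1}/n\ge c\varphi_n^2.\tag{6}$$

Write $S=S_m$. All sums run over $j_0\le j\le m$. By translation invariance, neither minimax risk depends on $x$. For each $n$ we may therefore take $x$ to be a point where $S$ is maximal.

*The hypotheses.* Put $\tau=(M^Y-\delta)/(M^Y+\delta)$. Choose $f_*\in\mathcal A$ with $f_*^Y(x)\ge(M^Y+\delta)/2$, that is, $(1-\tau)f_*^Y(x)\ge\delta$.

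Let $f_0$ be the Cauchy–Gaussian convolution with Fourier transform $e^{-|u|-\sigma u^2}$. As $r\le2$, dominated convergence lets us fix $\sigma$ with $\|f_0\|_{\mathcal A}\le\sqrt L/2$. The function $w(t)=1/(1+t^2)$ satisfies $w(t-z)\ge w(t)w(z)/2$, so its convolution with any probability law is at least a positive multiple of $w$. Since $F\le Cw$,

$$f_0\ge cw,\qquad f_0^Y\ge cF.\tag{7}$$

Let $\Theta$ be the cube of complex vectors $\theta=(\theta_j)$ whose real and imaginary parts all lie in $[-n^{-1/2},n^{-1/2}]$. Define

$$H_\theta=\operatorname{Re}\sum\theta_jG_j,\qquad Q=\frac{S}{w\sqrt n},\qquad\eta=\int Q,$$

$$f_\theta=(1-\tau)f_*+(\tau-\eta)f_0+Q+H_\theta.$$

We check that $f_\theta\in\mathcal A^\delta$ for all $\theta\in\Theta$ when $n$ is large. By (3), $\int f_\theta=1$. By Lemma 1 below, $\eta\le Cm^{4s+1}/\sqrt n$. The Cauchy–Schwarz inequality and $2\sqrt{ab}\le a+b$ give

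$$|H_\theta|\le\Big(\frac{2mS}n\Big)^{1/2}\le Q+\frac{m}{2\sqrt n}\,w.\tag{8}$$

With (7), this yields $f_\theta\ge(1-\tau)f_*+\tau f_0/2$. Thus $f_\theta$ is a density, and

$$f_\theta^Y(x)\ge\delta,\qquad f_\theta^Y\ge cF.\tag{9}$$

Each function $(1+it)G_j(t)$ has spectrum in $[j-1,j+1]$. Hence $Q=n^{-1/2}\sum|(1+it)G_j|^2$ has spectrum in $[-2,2]$, and $Q+H_\theta$ has spectrum in $[-m-1,m+1]$. By (8), $\|Q+H_\theta\|_1=O(n^{-1/3})$, and this norm bounds the Fourier transform. Therefore, by (6),

$$\|Q+H_\theta\|_{\mathcal A}^2\le Cm\,n^{1/2}\,n^{-2/3}\to0.$$

So $\|f_\theta\|_{\mathcal A}\le(1-\tau/2)\sqrt L+o(1)\le\sqrt L$, as required.

*The Bayes risk.* Give the real coordinates of $\theta$ independent laws with density $\sqrt n\cos^2(\pi\sqrt n\,z/2)$ on $|z|\le n^{-1/2}$. This density has Fisher information $\pi^2n$. Let $\lambda$ be the resulting prior density, and let $\mathbb E$ denote expectation under the joint density

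$$p(\theta,y)=\lambda(\theta)\prod_{i=1}^nf_\theta^Y(y_i).$$

Fix any $t\in\mathbb R$, and let $\partial$ be the derivative in $\theta$ in the direction $v=(\overline{G_j(t)})_j$. By (3),

$$\partial f_\theta(t)=|v|^2=S(t),\qquad \partial f_\theta^Y(y)=F(y)\operatorname{Re}\sum v_je^{ijy}.$$

The functions $e^{ijy}$, $j\in\mathbb Z$, are orthonormal for the weight $F$, because $\Lambda_0$ vanishes at the nonzero integers. Hence $\int\partial f_\theta^Y=0$ and, by (9),

$$\int\frac{(\partial f_\theta^Y)^2}{f_\theta^Y}\le C\int F(y)\Big|\sum v_je^{ijy}\Big|^2dy=CS(t).$$

The score $Z=\partial\log p$ is the sum of $\partial\log\lambda$ and of $n$ terms that are independent and centred given $\theta$. So $\mathbb EZ^2\le(\pi^2+C)nS(t)$.

Let $f_n$ be an estimator with finite Bayes risk at $t$. Since $\lambda$ vanishes on the boundary of $\Theta$, integration by parts in $\theta$ gives

$$\mathbb E\big[(f_n(t)-f_\theta(t))Z\big]=\mathbb E\,\partial f_\theta(t)=S(t).$$

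The Cauchy–Schwarz inequality now gives the van Trees bound

$$\mathbb E|f_n(t)-f_\theta(t)|^2\ge c\,\frac{S(t)}n\qquad\text{for every }t\in\mathbb R.\tag{10}$$

This is trivially true if the Bayes risk is infinite or if $S(t)=0$.

*Conclusion.* Neither the prior nor the constant in (10) depends on $t$. Integrating over $t$ and using Lemma 1, or taking $t=x$, we obtain

$$\sup_{f\in\mathcal A^\delta}R(f_n,f,\mathbb L_2)\ge\frac cn\int S\ge c\,\frac{m^{2s+1}}n,\qquad \sup_{f\in\mathcal A^\delta}R(f_n,f,x)\ge\frac cn\|S\|_\infty.$$

The first assertion follows from (6), and the second from (6) and (P). $\square$

REMARK 1. For $\delta\le M^Y/2$, the constant in Theorem 2 can be taken to depend only on $\delta,\alpha,r$ and the noise law. Indeed $\tau\ge1/3$, and $L$ affects the constant only through $\sigma$. We can choose $\sigma$ from the lower bound on $L$ given by $\delta\le\beta(0)$ and (5).

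The dependence on the noise cannot be reduced to $s$ alone, as the wording of Butucea's theorem suggests. Replacing $\varepsilon_i$ by $a\varepsilon_i$ preserves $s$, while the constants of Theorem 1 tend to $0$ with $a$.

COROLLARY 1. *Under the assumptions of Theorem 2, condition (P) holds in each of the following cases:*

1. *there are $\gamma\in\mathbb R$ and $\kappa>0$ with $\operatorname{Re}(e^{i\gamma}\Phi^\varepsilon(u))\ge\kappa|\Phi^\varepsilon(u)|$ for all large positive $u$, as happens for symmetric noise;*
2. *$(\Phi^\varepsilon)'(u)=O(u^{-s})$ as $u\to\infty$, as happens for Laplace and gamma noise.*

*If in addition $\Phi^\varepsilon$ has no zero, then $\varphi_n$ is the minimax rate for both risks, over $\mathcal A^\delta$ and over $\mathcal A$.*

PROOF. 1. For large $j$ we have $|G_j(0)|\ge\frac\kappa{2\pi}\int\Lambda_j/|\Phi^\varepsilon|\ge cj^s$, so $S_m(0)\ge cm^{2s+1}$. For symmetric noise, $\Phi^\varepsilon$ is real and has constant sign on $[u_0,\infty)$.

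2. Here $|(\Lambda_j/\Phi^\varepsilon)'|\le Cj^s$, so Plancherel's formula and Lemma 1 give $\int t^2S_m\le C\int S_m$. By Chebyshev's inequality, a fixed interval carries half of $\int S_m$. Thus $\|S_m\|_\infty\ge cm^{2s+1}$.

The last assertion combines Theorems 1 and 2. $\square$

LEMMA 1. *For $j\ge j_0$,*

$$cj^{2s}\le\int|G_j|^2\le Cj^{2s},\qquad\int(1+t^2)|G_j(t)|^2dt\le Cj^{4s}.$$

PROOF. The first bounds follow from (2) and Plancherel's formula. For the last one, note that $\Lambda_j\Phi^\varepsilon$ is the Fourier transform of $(e^{ij\cdot}F)*f^\varepsilon$, whose modulus is at most $F*f^\varepsilon$. Hence

$$\|(\Lambda_j\Phi^\varepsilon)'\|_2^2\le2\pi\int t^2(F*f^\varepsilon)^2(t)\,dt=\|(\Lambda_0\Phi^\varepsilon)'\|_2^2.$$

The right side is finite and does not depend on $j$. The identity

$$\Big(\frac{\Lambda_j}{\Phi^\varepsilon}\Big)'=\frac{2\Lambda_j'}{\Phi^\varepsilon}-\frac{(\Lambda_j\Phi^\varepsilon)'}{(\Phi^\varepsilon)^2},$$

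together with (2) and Plancherel's formula, now gives $\|tG_j\|_2\le Cj^{2s}$. $\square$

## 4. EXCEPTIONAL NOISE

The integral of $S_m$ depends only on the modulus of $\Phi^\varepsilon$. Its maximum also depends on the phase, which can move the functions $G_j$ away from one another. Pointwise estimation then becomes easier.

THEOREM 3. *Let $\hat f_n$ be the estimator (4).*

1. *Let $\Phi^\varepsilon$ be continuously differentiable, satisfy (2) and have no zero. If (P) fails, then*
$$\liminf_{n\to\infty}\varphi_n^{-2}\sup_{f\in\mathcal A}R(\hat f_n,f,x)=0.$$
2. *There is such a noise, with $s=6$, a bounded density and finite variance, for which $\sup_{f\in\mathcal A}R(\hat f_n,f,x)=o(\varphi_n^2)$.*

PROOF. Let $m$ be as in Section 2. The squared bias is $o(\varphi_n^2)$ uniformly over $\mathcal A$, so we only need to compare $n\operatorname{Var}_f\hat f_n(x)\le K^2*f^Y(x)$ with $m^{2s+1}$.

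1\. Put $T=\sum_{|j|\le m}|G_j|^2$. Then $\|T\|_\infty\le2\|S_m\|_\infty+C$ and $\|T\|_1\le Cm^{2s+1}$. Expand

$$K^2=\sum_lW_l,\qquad W_l=\sum_{j:\ |j|,\,|j+l|\le m}G_{j+l}\overline{G_j}.$$

By the Cauchy–Schwarz inequality, $|W_l|\le T$. Also, $W_l$ has spectrum in $[l-2,l+2]$. A direct bound and Fourier inversion therefore give

$$|W_l*f^Y(x)|\le\min\Big\{\|T\|_\infty,\ \frac{\|T\|_1}{2\pi}\int_{l-2}^{l+2}|\Phi^f|\Big\}.$$

Fix an integer $k\ge1$. Using the first bound for $|l|\le k$ and the second otherwise, we get

$$\sup_{f\in\mathcal A}K^2*f^Y(x)\le(2k+1)\big(2\|S_m\|_\infty+C\big)+C\beta(k-1)\,m^{2s+1}.$$

As $n$ varies, $m$ takes every large integer value. If (P) fails, the lower limit of the left side divided by $m^{2s+1}$ is thus at most $C\beta(k-1)$. By (5), this tends to $0$ as $k\to\infty$.

2\. Inverting $\Lambda_0^2$ gives $F*F(t)=2(t-\sin t)/(\pi t^3)$, which lies between two positive multiples of $w(t)=1/(1+t^2)$. Let $g$ be the density proportional to $(F*F)^2$. Its Fourier transform is proportional to $\Lambda_0^2*\Lambda_0^2$, so it is positive on $(-2,2)$ and zero elsewhere.

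Take a smooth even function $\chi$ with values in $[0,1]$, equal to $0$ for $|u|\le1$ and to $1$ for $|u|\ge2$. Define $h$ by

$$\Phi^h(u)=\chi(u)\,u^{-6}e^{iu|u|/4}.$$

Then $h$ is real. The derivatives of $\Phi^h$ up to order four are integrable, so $|h|\le Cw^2$. Also $\int h=0$. For small $a>0$, the function $f^\varepsilon=g+ah$ is therefore a bounded density with finite variance, and $\Phi^\varepsilon$ is continuously differentiable.

For $|u|<2$ we have $\operatorname{Re}\Phi^h(u)\ge0$, hence $\operatorname{Re}\Phi^\varepsilon(u)>0$. For $|u|\ge2$ we have $|\Phi^\varepsilon(u)|=au^{-6}$. So $\Phi^\varepsilon$ has no zero and satisfies (2) with $s=6$.

For $j\ge3$, the trivial bound and one integration by parts give

$$|G_j(t)|=\frac1{2\pi a}\Big|\int_{-1}^1\Lambda_0(z)(j+z)^6e^{-iz^2/4}\,e^{iz(t-j/2)}dz\Big|\le\frac{Cj^6}{1+|t-j/2|}.$$

Thus $\|S_m\|_\infty\le Cm^{12}$, and (P) fails. Moreover $\|K\|_\infty\le Cm^6\log m$, so $K^2*f^Y(x)\le Cm^{12}\log^2m=o(m^{13})$ uniformly in $f$. $\square$
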